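# A sharp threshold in the finite-horizon regret of route planning with on-time arrival reliability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the route planning problem of Jiang, Samaranayake and Zhao, a driver learns over $T$ rounds to arrive punctually, using routes whose expected travel time is at most $\theta$ times the shortest. Suppose the network has $n+1$ nodes and at most $m$ edges, where $m\ge 2n$ and parallel edges are allowed. Suppose also that every route exceeding the limit does so by at least a known margin $\Delta\le 1/8$. For a fixed approximation constant and a sufficiently long known horizon, we determine the minimax regret up to a factor $\ln T$ and powers of $\ln n$. It is $mn/\Delta^2$ when $\theta\le 1+a\Delta/n$ for a fixed $a<1$, and $mn^2/\Delta^2$ when $\theta\ge 1+b\Delta/n$ for a fixed $b>1$. On acyclic networks, both rates are attained with only $O(m\ln^2 n\ln T/\Delta^2)$ expected constraint violations.

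*Keywords:* On-time arrival; Route planning; Online learning; Minimax lower bounds; Moment matching

## 1. Introduction

A dispatcher who wants punctual pickups may prefer a predictable route to the fastest one, provided the detour is moderate. Jiang, Samaranayake and Zhao [8] modeled this as a constrained online learning problem and gave a policy whose regret grows like $mn^3$ with the size of the network. We show that, up to logarithmic factors, one factor of $n$ can always be removed. Whether a second can be removed depends sharply on the permitted detour.

**Problem formulation:** Let $G$ be a directed graph with nodes $v_1,\dots,v_{n+1}$, $n\ge2$, and at most $m$ edges. Parallel edges are allowed. A *route* is a simple path from $v_1$ to $v_{n+1}$, and we assume that every node and edge lies on a route. Edge $e$ has a travel time $X_e\in[0,1]$ with mean $\mu_e$ and variance $\sigma_e^2$. Travel times are independent across edges and i.i.d. across rounds. For edge weights $w$, write $w(P)=\sum_{e\in P}w_e$.

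**The known-model case:** Let $L$ be the minimum of $\mu(P)$ over all routes. Given $\theta\ge1$, a route is *feasible* if $\mu(P)\le\theta L$. A driver who knows the distributions departs $\mu(P)$ before the target time and has mean squared arrival error $\sigma^2(P)$. Let $\mathrm{opt}$ be the least variance of a feasible route.

**The online learning problem:** In round $t$, a policy picks a route $P_t$, departs $D_t\ge 0$ before the target time, and observes the travel time of each edge of $P_t$. Let $V(T)$ count the rounds in which $P_t$ is infeasible. The regret of [8] is the expected total squared arrival error minus $T(1+\epsilon)\mathrm{opt}$. Equivalently,

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\sigma^2(P_t)-(1+\epsilon)\mathrm{opt}+(\mu(P_t)-D_t)^2\Big].\tag{1}$$

An instance is *$\Delta$-separated* if every infeasible route has $\mu(P)\ge\theta L+\Delta$. As in [8], the policy is given such a margin. It also knows $G$, $\theta$, $\epsilon$ and $T$, and it may randomize. Throughout, $0<\Delta\le1/8$, $0<\epsilon\le1$ and $T\ge m$. The guarantees of [8] are

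$$\mathrm{Reg}(T)=O\Big(mn^3\Big(\frac{\theta^2}{\Delta^2}+\frac1{\Delta_\epsilon^2}\Big)\ln T\Big),\qquad \mathbb E V(T)=O\Big(\frac{mn^2\theta^2\ln T}{\Delta^2}\Big),$$

where $\Delta_\epsilon$ is a second gap, defined through the variances.

Call a policy *admissible* on $G$ if $\mathbb EV(T)\le T/4$ on every $\Delta$-separated instance. Define

$$R^*=\max_G\ \inf_{\text{admissible policies}}\ \sup_{\Delta\text{-separated instances}}\mathrm{Reg}(T).$$

**Contributions:** The main result locates a jump in $R^*$ at $\theta=1+\Delta/n$.

**Theorem 1.1.** *Fix $0\le a<1<b$. There is a constant $C=C(a,b)$ such that the following hold whenever $n\ge C$, $m\ge2n$ and $T/\ln T\ge C\theta mn/\Delta^2$.*

*(i) If $1\le\theta\le1+a\Delta/n$, then*
$$\frac{mn}{C\Delta^2}\le R^*\le C\Big(\frac{mn\ln^2n}{\Delta^2}+\frac m\epsilon\Big)\ln T.$$

*(ii) If $\theta\ge1+b\Delta/n$, then*
$$\frac{mn^2}{C\Delta^2\ln^7n}\le R^*\le C\Big(\frac{mn^2}{\Delta^2}+\frac m\epsilon\Big)\ln T.$$
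*When $m\ge Cn\ln^2n$, the factor $\ln^7n$ can be replaced by $\ln n$.*

*The upper bounds are attained by policies with $\mathbb EV(T)\le Cmn\ln T/\Delta^2$.*

For fixed $\epsilon$ and such horizons with $\ln T=n^{o(1)}$, slightly relaxing the constraint therefore multiplies the minimax regret by $n^{1-o(1)}$. On acyclic networks, the same regret is compatible with far fewer violations.

**Theorem 1.2.** *On an acyclic network, for every $\theta\ge1$, Algorithm 1 has regret $O((mn^2/\Delta^2+m/\epsilon)\ln T)$ on every $\Delta$-separated instance, and*
$$\mathbb EV(T)=O(m\ln^2n\ln T/\Delta^2).$$
*If $\theta\le1+a\Delta/n$ with $a<1$, its small-$\theta$ mode attains this violation bound and the upper bound in Theorem 1.1(i), with constants depending on $a$. The computation per round is polynomial in $m$ and $1/\Delta$.*

The threshold has a simple explanation. The length of any one feasible route determines $L$ to within $(\theta-1)L\le(\theta-1)n$. While this is below $\Delta$, it locates the limit $\theta L$ well enough, and finding one feasible route turns out to take only about $m/\Delta^2$ trips. Beyond that point, a policy can be forced to estimate $L$ itself, which takes about $mn/\Delta^2$ trips.

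## 2. Related work

The closest work is [8]. Hu, Samaranayake and Jiang [7] later studied a mean–standard-deviation objective without a relative constraint. On parallel edges, our problem resembles bandits with a cost subsidy, introduced by Sinha et al. [15]. Juneja, Joe-Wong and Yağan [9,10] proved instance-dependent logarithmic lower bounds for that model. Those bounds concern unstructured arms and do not capture the cost of estimating a minimum over exponentially many routes.

Our lower bound uses priors with matching moments, following Lepski, Nemirovski and Spokoiny [13] and Cai and Low [2]. The priors are of the Chebyshev type used for support-size estimation by Wu and Yang [18]. Meisami [14] proved that estimating the optimal value of a linear bandit on the $d$-dimensional unit-norm cube to accuracy $\varepsilon$ takes order $d^2/(\varepsilon^2\ln d)$ samples. Like that paper, we switch priors one component at a time.

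The simulation argument of [14] uses the fact that every action is equally informative about every coordinate. In a network, a policy can concentrate its trips on a few edges, and granting every edge the full number of samples would lose a factor of $m/n$. Lemma 3.3 avoids this loss by evaluating likelihoods at a complex mixing probability. Other lower bounds for adaptively sampled mixtures appear in [12,17].

In combinatorial pure exploration, Chen et al. [3] pay a factor logarithmic in the number of actions and show that it is necessary for general set systems. Katz-Samuels et al. [11] refine it to a Gaussian width. For routes, the logarithm of the number of actions can be of order $n$. Our Phase 1 avoids this factor by combining repeated squaring and rounding, as in shortest-path approximation schemes [5], with a connectivity argument based on the margin. The optimistic steps follow [4], with an edge-by-edge charging argument in the manner of [16]. The exploration design is a greedy design in the style of Wynn [19].

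## 3. The lower bound and analysis

Fix $b>1$ and put $\xi=\min\{1/4,(1-b^{-1/2})/2\}$, so that $b(1-2\xi)^2\ge1$. Until Section 3.4, assume $\theta\ge1+b\Delta/n$. Constants may depend on $b$.

### 3.1. The network

Take integers $h\ge(1-2\xi)n$, $k\ge4$ and $d\ge1$. The network starts with a *trunk* of $h$ edges in series. From the end of the trunk, two branches lead to the destination:

- the *chain*, with $k$ stages in series, each consisting of $d$ parallel edges;
- the *bypass*, with $k$ edges in series.

There are $h+2k$ nodes and $h+k+kd$ edges. Put

$$p=\frac1{2\theta},\qquad \delta=\frac{\Delta}{(1-2\xi)\theta k},\qquad \tau=\min\Big\{h,\frac2{\theta-1}\Big\},\qquad A=\tau+kp.$$

The trunk is deterministic with total time $\tau$. Each chain edge is either *slow*, with law Bernoulli$(p)$, or *fast*, with law Bernoulli$(p-\delta)$. The bypass is deterministic, and the route through it has total time $A^*=\theta(A-\xi\delta k)$. Let $Z$ be the number of stages containing a fast edge.

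**Lemma 3.1.** *These times can be realized in $[0,1]$, and every chain route has variance at least $k/(8\theta)$. Moreover:*

- *If $Z\le\xi k$ (type 0), all routes are feasible and $\mathrm{opt}=0$.*
- *If $Z\ge(1-\xi)k$ (type 1), only the bypass route is infeasible.*

*Both types are $\Delta$-separated.*

**Proof.** We have
$$(\theta-1)A\ge(\theta-1)\tau\ge\min\{b(1-2\xi)\Delta,\,2\}\ge\frac{\Delta}{1-2\xi}=\theta\delta k.$$
Hence $A\le\theta(A-\delta k)\le A^*$. Also $0\le A^*-\tau\le(\theta-1)\tau+k/2\le k$, so the bypass can be realized.

Chain routes have expected times in $[A-\delta Z,A]$, and $L=A-\delta Z$. They are all feasible because $\theta L\ge\theta(A-\delta k)\ge A$. For the bypass, $A^*-\theta L=\theta\delta(Z-\xi k)$. This is at most $0$ for type 0 and at least $\Delta$ for type 1.

Finally, $\delta\le p/2$ and $p\le1/2$, so each chain edge has variance at least $p/4=1/(8\theta)$. □

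The relative entropy of a slow edge with respect to a fast one satisfies

$$\kappa:=\mathrm{kl}(p,p-\delta)\le\frac{\delta^2}{(p-\delta)(1-p+\delta)}\le\frac{32\Delta^2}{\theta k^2}.\tag{2}$$

### 3.2. Two indistinguishable priors

Put $r=\lceil\ln(20k)\rceil$, $\lambda_0=\ln(2/\xi)$ and $M=\lambda_0(1+4r^2/\xi)$.

**Lemma 3.2.** *There are probability measures $\nu_0,\nu_1$ on $[0,M]$ with the same first $r$ moments such that $\nu_0(\{0\})\ge1-\xi/2$ and $\nu_1([\lambda_0,M])=1$.*

**Proof.** Let $\phi(x)=\mathsf T_r\big((M+\lambda_0-2x)/(M-\lambda_0)\big)$, where $\mathsf T_r$ is the Chebyshev polynomial. Choose $\lambda_0=x_0<\dots<x_r=M$ with $\phi(x_j)=(-1)^j$. By Lagrange interpolation, every polynomial $\pi$ of degree at most $r$ satisfies
$$\pi(0)=\sum_j\alpha_j\pi(x_j),\qquad \alpha_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}.$$
Here $\sum_j\alpha_j=1$, and $\alpha_j$ has sign $(-1)^j$. Since $\operatorname{arccosh}(1+y)\le\sqrt{2y}$,
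$$\sum_j|\alpha_j|=\phi(0)=\mathsf T_r\Big(1+\frac{\xi}{2r^2}\Big)\le\cosh\sqrt\xi\le1+\xi.$$

Give the first measure mass $1$ at $0$ and mass $|\alpha_j|$ at $x_j$ for odd $j$. Give the second mass $\alpha_j$ at $x_j$ for even $j$. Their moments of orders $0,\dots,r$ agree, and their common total mass is at most $1+\xi/2$. Normalizing proves the lemma. □

Assume $d\ge4M$. Under *prior $i$*, each stage independently draws $\lambda\sim\nu_i$ and then makes each of its edges fast independently with probability $\lambda/d$.

A stage contains a fast edge with probability at most $\xi/2$ under prior 0, and at least $1-e^{-\lambda_0}=1-\xi/2$ under prior 1. By Hoeffding's inequality, for $k\ge6/\xi^2$,

$$\mathbb P_i(\text{the instance is not of type }i)\le e^{-\xi^2k/2}\le1/20.\tag{3}$$

The next lemma is the key step. It lets us use moment matching against an arbitrary adaptive allocation of trips.

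**Lemma 3.3.** *Each of $d$ edges is independently fast with probability $u$, and slow otherwise. A randomized procedure, which is not told $u$, takes at most $N$ adaptively chosen samples and then accepts or rejects. Its acceptance probability is a polynomial $f(u)$, and*
$$|f(z)|\le e^{10\kappa N|z|}\qquad\text{for all complex }z\text{ with }|z|\le1.$$

**Proof.** Take expectations under the law in which all edges are slow. Let $\Lambda_j$ be the fast-to-slow likelihood ratio of the samples taken from edge $j$. If the set of fast edges is $S$, the likelihood ratio of the whole transcript is $\prod_{j\in S}\Lambda_j$. Averaging over $S$ gives
$$f(z)=\mathbb E\Big[\mathbb 1\{\text{accept}\}\prod_{j=1}^d\big(1+z(\Lambda_j-1)\big)\Big].$$

Fix $|z|\le1$. For $x>0$, write $y=x-1$ and define
$$g(x)=1+y\operatorname{Re}z+8|z|(x-1-\ln x).$$
We use two elementary inequalities:
$$x-1-\ln x\ge\tfrac14\min\{y^2,|y|\},\qquad |1+w|\le1+\operatorname{Re}w+\min\{|w|^2/2,\,2|w|\}.$$
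With $w=zy$, they give $g(x)\ge|1+z(x-1)|$. The first also gives
$$g(x)\ge1-|z|\big(|y|-2\min\{y^2,|y|\}\big)\ge7/8.$$

When edge $j$ is sampled, the conditional expected change in $\Lambda_j$ is $0$, and that in $\ln\Lambda_j$ is $-\kappa$. The conditional expected change in $g(\Lambda_j)$ is therefore
$$8\kappa|z|\le10\kappa|z|\,g(\Lambda_j).$$
Thus the product $\prod_jg(\Lambda_j)$, which starts at $1$, grows in conditional expectation by a factor of at most $1+10\kappa|z|$ per sample. This holds whichever edge is chosen. Hence
$$|f(z)|\le\mathbb E\prod_jg(\Lambda_j)\le e^{10\kappa N|z|}.\qquad\square$$

**Lemma 3.4.** *If a procedure makes at most $N\le rd/(120\kappa M)$ trips through the chain, its acceptance probabilities under the two priors differ by at most $1/20$.*

**Proof.** The trunk and bypass carry no information. Change the prior one stage at a time. In each comparison, the other stages have the same law on both sides and can be simulated by the procedure. Each trip takes one sample from the stage being changed, so Lemma 3.3 applies to that stage. We must compare $\int f(\lambda/d)\,d\nu_0$ with $\int f(\lambda/d)\,d\nu_1$.

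Put $\rho=4M/d\le1$. On the circle $|z|=\rho$ we have $|f(z)|\le e^{r/3}$. By Cauchy's estimate, the coefficient of $z^j$ in $f$ has modulus at most $e^{r/3}\rho^{-j}$.

Terms of degree at most $r$ cancel by Lemma 3.2. Since $\lambda/d\le\rho/4$, the remaining difference is at most
$$2e^{r/3}\sum_{j>r}4^{-j}\le(e^{1/3}/4)^r\le e^{-r}\le\frac1{20k}.$$
Summing over the $k$ stages proves the lemma. □

### 3.3. The regret

**Theorem 3.5.** *There are $c,C_1>0$, depending only on $b$, with the following property. If $k\ge C_1$ and $d\ge C_1\ln^2k$, every admissible policy on the network above has a $\Delta$-separated instance with*
$$\mathrm{Reg}(T)\ge c\min\Big\{\frac{kT}\theta,\ \frac{dk^3}{\Delta^2\ln k}\Big\}.$$

**Proof.** Choose $C_1$ so that $d\ge4M$ and (3) holds. Let
$$N=\big\lfloor\min\{T/2,\ rd/(120\kappa M)\}\big\rfloor,$$
and let $Y$ be the number of rounds in which the policy uses the chain. The event $\{Y\le N\}$ can be decided by stopping the policy before its $(N+1)$st chain trip. Lemma 3.4 therefore applies to it.

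On a type 1 instance, $V(T)=T-Y$. Admissibility and Markov's inequality give $\mathbb P(Y\le N)\le1/2$ there. By (3), $\mathbb P_1(Y\le N)\le0.55$, and so $\mathbb P_0(Y\le N)\le0.6$. Using (3) again, some type 0 instance has $\mathbb P(Y>N)\ge0.35$.

On that instance $\mathrm{opt}=0$. By (1) and Lemma 3.1,
$$\mathrm{Reg}(T)\ge\frac{k}{8\theta}\,\mathbb EY\ge\frac{k(N+1)}{24\theta}.$$
Finally, (2) and $M=O(r^2)$ give $rd/(\kappa M)=\Omega\big(\theta dk^2/(\Delta^2\ln k)\big)$. □

**Proof of the lower bounds in Theorem 1.1(ii).** Take $h=n+1-2k$, with $k$ and $d$ as follows.

- If $m\ge Cn\ln^2n$, take $k=\lfloor\xi n\rfloor$ and $d=\lfloor(m-n)/k\rfloor$. Then $dk^3/\ln k=\Omega(mn^2/\ln n)$.
- Otherwise, take $d=\lceil C_1\ln^2n\rceil$ and $k=\lfloor\xi n/d\rfloor$. The network has at most $2n$ edges, and $dk^3/\ln k=\Omega(n^3/\ln^5n)=\Omega(mn^2/\ln^7n)$.

The first choice is valid as soon as $m/(n\ln^2 n)$ exceeds a constant depending only on $b$, so the implied constants can be taken to depend only on $b$. In both cases, the assumption on $T$ makes the second term in Theorem 3.5 the smaller one. □

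**Remark 3.6.** The sparse case does not need parallel edges. Subdivide each chain edge, give the added edge time zero, and shorten the trunk by $kd$. This preserves $h\ge(1-2\xi)n$. The result is a simple acyclic network with $n+1$ nodes and at most $2n$ edges, on which the regret is $\Omega(n^3/(\Delta^2\ln^5n))$.

### 3.4. The cases when $\theta$ is below the threshold

A standard change of measure gives the lower bound in Theorem 1.1(i).

**Lemma 3.7.** *If $1\le\theta\le1+\Delta/n$ and $m\ge2n$, then $R^*=\Omega(\min\{nT,\ mn/\Delta^2\})$.*

**Proof.** Put $k=\lfloor n/2\rfloor$ and $d=m-n$. One branch has $k$ stages, the first with $d$ parallel edges and the others with one edge each. In the base instance, all these edges are Bernoulli$(1/2)$. The other branch has $n+1-k$ deterministic edges with total time $\theta k/2$. All routes are then feasible, and $\mathrm{opt}=0$.

In alternative $j$, lower the mean of the $j$th parallel edge by $2\Delta$. Then $\theta L\le k/2-\Delta$, so all other routes are infeasible by at least $\Delta$.

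Let $Y$ count the trips on the random branch, and put $N=\lfloor\min\{T/2,\ d/(176\Delta^2)\}\rfloor$. Admissibility gives $\mathbb P(Y\le N)\le1/2$ in every alternative.

Stop the policy before its $(N+1)$st trip on the random branch. In the base instance, some parallel edge $j$ is sampled at most $N/d$ times in expectation. We have $\mathrm{kl}(1/2,1/2-2\Delta)\le22\Delta^2$. The chain rule and Pinsker's inequality bound the total variation distance to alternative $j$ by $\sqrt{11\Delta^2N/d}\le1/4$.

Thus $\mathbb P(Y>N)\ge1/4$ in the base instance, where the regret is at least $k(N+1)/16$. □

## 4. The algorithm and analysis

Until Section 4.5, the network is acyclic.

### 4.1. Algorithm

**Lemma 4.1.** *Every network, acyclic or not, has a list of $O(m\ln n)$ routes whose edge counts $c_e\ge1$ satisfy $\sum_{e\in P}1/c_e\le1$ for every route $P$.*

**Proof.** Start with one route through each edge. While some route violates the inequality, append it. Edges with $c_e\ge2n$ contribute at most $1/2$ to the sum for that route, so its other edges contribute more than $1/2$. Over the whole process, these latter contributions total at most $m(1+\ln2n)$. □

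In an acyclic network, each step is a longest-path computation. A *batch* runs this list $q$ times. Let $\widehat\mu^{(j)}$ be the edge averages from batch $j$ alone. For any fixed subpath $Q$ of a route, Hoeffding's inequality gives

$$\mathbb P\big(|\widehat\mu^{(j)}(Q)-\mu(Q)|>x\big)\le2e^{-2qx^2}.\tag{4}$$

**Definition 4.2.** A *bundle* is a set $\mathcal A$ of paths with common endpoints, together with a representative $\mathrm{rep}(\mathcal A)\in\mathcal A$. The bundles of level 0 are the single edges and the empty path at each node.

Given a precision $\eta$, construct level $j$ as follows. For each ordered pair $(\mathcal A,\mathcal B)$ of bundles of level $j-1$ such that $\mathcal B$ starts where $\mathcal A$ ends, round
$$\widehat\mu^{(j)}\big(\mathrm{rep}(\mathcal A)\,\mathrm{rep}(\mathcal B)\big)$$
to the nearest multiple of $\eta$. Group the pairs that have the same outer endpoints and the same rounded value.

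Each group forms one bundle, consisting of all concatenations $PQ$ with $P\in\mathcal A$, $Q\in\mathcal B$ and $(\mathcal A,\mathcal B)$ in the group. Its *score* is the rounded value. Its representative is $\mathrm{rep}(\mathcal A)\,\mathrm{rep}(\mathcal B)$ for one pair in the group.

By acyclicity, all these concatenations are subpaths of routes. By induction, every path with at most $2^j$ edges lies in some bundle of level $j$. Each level has at most $W=m+(n+1)^2(n/\eta+2)$ bundles.

Put $J=\lceil\log_2n\rceil$. List the bundles of level $J$ from $v_1$ to $v_{n+1}$ in order of their scores $s_1<\dots<s_K$, and let $F_i$ be the union of the first $i$.

We store only the groups of pairs and the representatives. Any linear function can be minimized exactly over $F_i$ by dynamic programming over the levels, in time polynomial in $m$ and $1/\eta$.

We also need lower confidence bounds. Put $\ell=\ln(4mT^2)$. For an average $\widehat y$ of $s$ samples, define
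$$\underline y=\big(\sqrt{\widehat y}-\sqrt{\ell/s}\big)_+^2.$$
Let $T_e$ be the current number of observations of edge $e$. We obtain $\underline\mu_e$ by applying this formula to those observations. We obtain $\underline\sigma_e^2$ by applying it to the $\lfloor T_e/2\rfloor$ values $(X-X')^2/2$ formed from disjoint consecutive pairs. These values have mean $\sigma_e^2$.

**Algorithm 1** (halted after round $T$).

In the *general mode*, set $\eta=\Delta/4$. In the *small-$\theta$ mode*, for $\theta\le1+a\Delta/n$, set $\eta=(1-a)\Delta/5$. In every round, $D_t$ is the sum of the current edge averages along $P_t$, with $1/2$ used for an unobserved edge.

*Phase 1.* Run $J$ batches with $q=\lceil2\eta^{-2}\ln(2JW^2T)\rceil$, and construct the bundles.

*Phase 2.* In the small-$\theta$ mode, let $i$ be the largest index with $s_i\le s_1+a\Delta+2\eta$.

In the general mode, set $i=1$, $\beta=0$ and $B=6400\,mn^2\ell/\Delta^2$. While $i<K$ and $\beta\le B$:

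1. Find a route $P\in F_i$ minimizing $\underline\mu(P)$.
2. If $\theta\underline\mu(P)\ge s_{i+1}-\Delta/2$, increase $i$ by one.
3. Otherwise, run $P$ and add $x_i:=(s_{i+1}-\Delta/4)/\theta$ to $\beta$.

*Phase 3.* In every remaining round, run a route of $F_i$ minimizing $\underline\sigma^2(P)$.

### 4.2. Notations for analysis

Regard all samples as drawn in advance. Let $H_1$ be the event that every estimate in Definition 4.2 has error at most $\eta/2$ before rounding. The paths evaluated at level $j$ depend only on earlier batches, and there are at most $W^2$ of them. By (4), $\mathbb P(\neg H_1)\le1/T$.

Let $H_2$ be the event that
$$\big|\sqrt{\widehat y}-\sqrt y\big|\le\sqrt{\ell/s}$$
for every edge, both statistics, and every $s\le T$, where $y$ is the expectation of the statistic. For samples in $[0,1]$, Hoeffding [6, Theorem 1] bounds the probability that the average deviates from $y$ as far as $x$ by $e^{-s\,\mathrm{kl}(x,y)}$. Since $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$, we get $\mathbb P(\neg H_2)\le4mTe^{-\ell}=1/T$.

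**Lemma 4.3.** *Assume $H_2$, and let $y$ be $\mu$ or $\sigma^2$. Then $\underline y_e\le y_e$. For every $0<\gamma<1$,*
$$\sum_t\big((1-\gamma)y(P_t)-\underline y(P_t)\big)_+\le\frac{100\,m\ell}\gamma,$$
*where the sum is over rounds before which every edge has been observed twice, and $\underline y$ takes its current value.*

**Proof.** Both statistics use at least $T_e/3$ samples. Hence $H_2$ gives
$$y_e-7\sqrt{y_e\ell/T_e}\le\underline y_e\le y_e.$$
Bound the positive part edge by edge. An edge contributes only if $y_e>0$ and $T_e\le49\ell/(\gamma^2y_e)$. Each use increases $T_e$ by one, so its total contribution is at most
$$14\sqrt{y_e\ell}\,\sqrt{49\ell/(\gamma^2y_e)}=98\ell/\gamma.\qquad\square$$

### 4.3. The expected number of constraint violations

A score may be far from the expected time of some routes in its bundle. It nevertheless classifies all of them correctly.

**Lemma 4.4.** *Assume $H_1$. Each of the $K$ final bundles satisfies one of the following:*

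- *all its routes are feasible, and its score lies in $[L-\eta,\ \theta L+\eta]$;*
- *all its routes are infeasible, and its score is at least $\theta L+\Delta-\eta$.*

*Consequently, the set of feasible routes equals $F_{K^*}$ for some $K^*\ge1$.*

**Proof.** Call two paths with the same endpoints *adjacent* if their expected times differ by at most $2\eta$. We claim that every path in a bundle is joined to its representative by a sequence of adjacent paths.

This is trivial at level 0. Let $PQ$ lie in a bundle $\mathcal C$ through the pair $(\mathcal A,\mathcal B)$. By induction, we can move from $PQ$ to $\mathrm{rep}(\mathcal A)Q$, and then to $\mathrm{rep}(\mathcal A)\,\mathrm{rep}(\mathcal B)$. On $H_1$, both this last path and $\mathrm{rep}(\mathcal C)$ have expected time within $\eta$ of the score of $\mathcal C$. They are therefore adjacent, which proves the claim.

Since $2\eta<\Delta$, separation prevents a feasible route from being adjacent to an infeasible one. So every route in a final bundle has the same status as its representative. The representative's expected time is within $\eta$ of the score, which gives the stated ranges. These ranges are disjoint, so the feasible bundles come first. □

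We state the analysis of the loop in a form that also applies in Section 4.5.

**Lemma 4.5.** *Run the loop of Phase 2 with any nonempty sets of routes $F_i$ and any $s_1<\dots<s_K\le n+\Delta/4$, after every edge has been observed twice. On $H_2$:*

*(a) If the loop ends at index $i$, then $i=K$ or $s_{i+1}>\theta L+\Delta/4$.*

*(b) If the index increases from $i$ while $F_i$ contains a shortest route, then $s_{i+1}\le\theta L+\Delta/2$.*

*(c) The routes run in the loop have total expected travel time $O(B)$.*

**Proof.** Put $\gamma=\Delta/(8n)$. Whenever a route $P$ is run, $x_i\le n/\theta$ gives
$$0\le\underline\mu(P)<x_i-\frac{\Delta}{4\theta}\le(1-2\gamma)x_i.$$
If also $x_i\le L$, then $\mu(P)\ge x_i$, and so $(1-\gamma)\mu(P)-\underline\mu(P)\ge\gamma x_i$. By Lemma 4.3, such rounds add at most $100m\ell/\gamma^2=B$ to $\beta$. The budget can thus be exceeded only after the loop reaches an index with $x_i>L$. This proves (a).

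Part (b) holds because the minimizing route then has $\underline\mu(P)\le L$.

For (c), Lemma 4.3 with parameter $1/2$ gives
$$\sum_t\mu(P_t)\le2\sum_t\underline\mu(P_t)+400m\ell\le2(B+n)+400m\ell.\qquad\square$$

**Theorem 4.6.** *On $H_1\cap H_2$, no violation occurs after Phase 1, and Phase 3 optimizes over exactly the feasible routes. Hence $\mathbb EV(T)=O(m\ln^2n\ln T/\eta^2)$.*

**Proof.** Consider the general mode. The set $F_{K^*}$ contains a shortest route, and any later score is at least $\theta L+3\Delta/4$. By Lemma 4.5(b), the index never exceeds $K^*$. By Lemma 4.5(a), the loop cannot end before reaching $K^*$.

In the small-$\theta$ mode, $(\theta-1)L\le a\Delta$ because $L\le n$. Also $L-\eta\le s_1\le\theta L+\eta$. Feasible bundles therefore have scores at most $s_1+a\Delta+2\eta$. Infeasible bundles have scores at least $s_1+\Delta-2\eta=s_1+a\Delta+3\eta$. So the chosen index is $K^*$.

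Phase 1 takes $O(Jqm\ln n)$ rounds. If $T\ge\eta^{-2}$, this is $O(m\ln^2n\ln T/\eta^2)$. Otherwise that bound holds trivially, since at most $T$ rounds are played. Failure of $H_1\cap H_2$ adds at most $2$ to $\mathbb EV(T)$. □

### 4.4. The regret

The departure times are handled as in [8, Lemma 3.12]. We include a proof that also covers unobserved edges.

**Lemma 4.7.** *For any rule for choosing routes, the departure times of Algorithm 1 satisfy*
$$\mathbb E\sum_t(\mu(P_t)-D_t)^2\le mn(2+\ln T)/4.$$

**Proof.** Let $\widehat\mu_{e,s}$ be the average of the first $s$ observations of $e$, with $\widehat\mu_{e,0}=1/2$. Each pair $(e,s)$ is used in at most one round. By Cauchy–Schwarz, the sum is at most
$$n\sum_e\sum_{s=0}^{T-1}(\widehat\mu_{e,s}-\mu_e)^2.$$
Each term has expectation at most $1/(4\max\{s,1\})$. □

**Lemma 4.8.** *Assume $H_2$. Suppose each round of Phase 3 minimizes $\underline\sigma^2$ over a set containing all feasible routes. Then, over these rounds,*
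$$\sum_t\big(\sigma^2(P_t)-(1+\epsilon)\mathrm{opt}\big)\le400\,m\ell/\epsilon.$$

**Proof.** We have $\underline\sigma^2(P_t)\le\mathrm{opt}$. With $\gamma=\epsilon/(1+\epsilon)$, each summand is at most
$$(1+\epsilon)\big((1-\gamma)\sigma^2(P_t)-\underline\sigma^2(P_t)\big).$$
Apply Lemma 4.3. □

**Proof of Theorem 1.2.** Theorem 4.6 bounds the violations. For the regret, use (1) and $\sigma^2(P)\le\min\{n/4,\mu(P)\}$. On $H_1\cap H_2$, the variance terms contribute:

- $O(mn\ln^2n\ln T/\eta^2)$ in Phase 1;
- $O(mn^2\ln T/\Delta^2)$ in Phase 2 of the general mode, by Lemma 4.5(c), and nothing in the small-$\theta$ mode;
- $O(m\ln T/\epsilon)$ in Phase 3, by Lemma 4.8.

Outside $H_1\cap H_2$, they contribute at most $n/2$ in expectation. Adding Lemma 4.7 and using $\ln^2n=O(n)$ completes the proof. □

### 4.5. The cases when the network has cycles

We now prove the upper bounds of Theorem 1.1 for arbitrary networks, with no claim about running time. Bundles no longer apply, since concatenations need not be simple paths. We instead compute a number $U$ satisfying

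$$\min\{\theta L,n\}\le U\le\theta L+\Delta-\rho\tag{5}$$

for a suitable $0<\rho\le\Delta$. Phase 3 then minimizes $\underline\sigma^2(P)$ subject to $\underline\mu(P)\le U$. If no route qualifies, it runs an arbitrary one.

On $H_2$, all feasible routes qualify, so Lemma 4.8 applies. A violating round has $\mu(P_t)-\underline\mu(P_t)\ge\rho$. With $\gamma=\rho/(2n)$, it contributes at least $\rho/2$ to the sum in Lemma 4.3. There are thus at most $400mn\ell/\rho^2$ such rounds.

*Arbitrary $\theta$.* Run the list of Lemma 4.1 twice. Then run the loop of Phase 2 with every $F_i$ equal to the set of all routes, $s_i=i\Delta/4$ and $K=\lfloor4n/\Delta\rfloor+1$. By Lemma 4.5(a,b), the final value $U=s_i$ satisfies (5) with $\rho=\Delta/2$.

Routes run in the loop have $\underline\mu(P)\le L$, so the same count bounds their violations. Lemmas 4.5(c), 4.7 and 4.8 give the upper bound in Theorem 1.1(ii).

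*Small $\theta$.* Here we use the following replacement for Phases 1 and 2.

**Lemma 4.9.** *Suppose $\theta\le1+a\Delta/n$ with $a<1$, and put $\eta=(1-a)\Delta/10$. Using $O(m\ln^2n\ln T/\eta^2)$ trips, one can compute a number $U$ that satisfies (5) with $\rho=5\eta$, with probability at least $1-2/T$.*

**Proof.** Run batches $0,\dots,J$, with $q$ a sufficiently large multiple of $\ell/\eta^2$. Call a path *covered* if it is a possibly empty subpath of a route. We construct walks $R_j(u,v)$, omitting pairs for which there is no candidate.

Let $R_0(u,v)$ be a covered path from $u$ to $v$ minimizing $\widehat\mu^{(0)}$. For $j\ge1$, erase the loops from each walk $R_{j-1}(u',x)R_{j-1}(x,v')$. Let $\mathcal Q_j$ consist of all covered subpaths of the resulting paths, together with the empty paths. Choose $R_j(u,v)$ to minimize $\widehat\mu^{(j)}$ among the walks
$$R_0(u,y)\,Q\,R_0(z,v),\qquad Q\in\mathcal Q_j\text{ going from }y\text{ to }z.$$
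Repeated edges of a walk are counted with multiplicity.

There are $O(n^5)$ possible pieces, all determined before batch $j$. By (4), with probability at least $1-1/T$, every piece at every level is estimated within $\eta/6$. Assume this event and $H_2$. Every candidate is then estimated within $\eta/2$, so $R_j(u,v)$ is within $\eta$ of the best candidate.

Fix a shortest route $P^*$. Write $d(u,v)$ for expected time along it, and put $S=(\theta-1)L\le a\Delta$. We claim that, for nodes $u,v$ in this order on $P^*$,

$$d(u,v)\le9\cdot2^j\quad\Longrightarrow\quad\mu(R_j(u,v))\le d(u,v)+S+3\eta.\tag{6}$$

First suppose $d(u,v)\le9$. By $H_2$, Lemma 4.1 and the triangle inequality in $\ell_2$, every covered path satisfies
$$\Big|\sqrt{\widehat\mu^{(0)}(Q)}-\sqrt{\mu(Q)}\Big|\le\sqrt{\ell/q}\le\eta/16.$$
Therefore
$$\mu(R_0(u,v))\le\big(\sqrt{d(u,v)}+\eta/8\big)^2\le d(u,v)+\eta.\tag{7}$$
Since $R_0(u,v)$ is a candidate at every level, (6) holds in this case. This includes $j=0$.

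Now suppose $d(u,v)>9$. Edge means are at most one, so we can choose $u',x,v'$ in this order between $u$ and $v$ with
$$d(u,u'),\ d(v',v)\in[3,4],\qquad d(u',x),\ d(x,v')\le d(u,v)/2.$$
Let $Q'$ be the loop erasure of $R_{j-1}(u',x)R_{j-1}(x,v')$. By induction,
$$\mu(Q')\le d(u',v')+2S+6\eta<d(u',v')+S+\Delta.$$

Let $z$ be the first node of $Q'$ on the part of $P^*$ from $v'$ onward. Let $y$ be the last node of $Q'$ before $z$ on the part of $P^*$ up to $u'$. Let $Q$ be the part of $Q'$ from $y$ to $z$.

Replacing the segment of $P^*$ from $y$ to $z$ by $Q$ gives a simple path, hence a route. In particular, $Q\in\mathcal Q_j$. This route has expected time below $L+S+\Delta=\theta L+\Delta$, so separation makes it feasible. Thus
$$d(y,z)\le\mu(Q)\le d(y,z)+S.$$

The left inequality and the bound on $\mu(Q')$ give $d(y,u')+d(v',z)<S+\Delta<3$. Hence $y$ lies between $u$ and $u'$, and $z$ lies between $v'$ and $v$. By (7), the candidate $R_0(u,y)\,Q\,R_0(z,v)$ has expected time at most $d(u,v)+S+2\eta$. This proves (6).

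Finally, $L\le n\le2^J$. So the estimate $\widehat L=\widehat\mu^{(J)}(R_J(v_1,v_{n+1}))$ lies in $[L-\eta/2,\ \theta L+3.5\eta]$. Taking $U=\widehat L+a\Delta+\eta$ gives $\theta L\le U\le\theta L+\Delta-5\eta$. □

These trips contribute $O(mn\ln^2n\ln T/\eta^2)$ to the variance terms in (1). Lemmas 4.7 and 4.8 then give the upper bound in Theorem 1.1(i).

In both cases, the failure events add $O(1)$ expected violations and $O(n)$ regret. So $\mathbb EV(T)=O(mn\ln T/\Delta^2)$, and the assumption on $T$ makes the policies admissible. This completes the proof of Theorem 1.1. □

## 5. Discussion

### 5.1. The cases when the limit is a known constant

Section 4.1 of [8] considers replacing $\theta L$ by a known limit of at least $L$, and notes that the regret remains logarithmic in $T$. Our results separate the two versions.

With a known limit and margin $\Delta$, observe every edge twice, using $2m$ trips. Then run Phase 3 as in Section 4.5, with $U$ equal to the limit. Lemmas 4.3, 4.7 and 4.8 give regret $O((mn+m/\epsilon)\ln T)$ and $O(mn\ln T/\Delta^2)$ expected violations. The $mn^2/\Delta^2$ term is therefore a cost of tying the limit to the unknown shortest travel time.

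### 5.2. Remaining questions

Theorem 1.1 is a finite-horizon result. Its two sides differ by $\ln T$ and powers of $\ln n$, so it does not determine the coefficient of $\ln T$ on a fixed network. It also leaves open the window $\theta-1=(1+o(1))\Delta/n$. Our policies use the horizon, which the policy of [8] does not.

The violation bound of Theorem 1.2 cannot be improved uniformly in $\theta$ by more than logarithmic factors. At $\theta=1$, parallel edges form an ordinary bandit, where order $\min\{T,m/\Delta^2\}$ suboptimal choices are unavoidable [1]. We do not know whether the additional factor of about $n$ in our violation bound for networks with cycles is necessary.
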